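\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{Distributed List $(1+\varepsilon)\Delta$-Edge Coloring\\ in $O(\log n)$ Rounds for All $\Delta\geq\Delta_0(\varepsilon)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that list $(1+\eps)\Delta$-edge coloring can be solved in the $\LOCAL$ model in $O(\log n)$ deterministic rounds and in $O(\log\log n)$ randomized rounds, for every constant $0<\eps\leq 1/2$ and all simple graphs of maximum degree $\Delta\geq\Delta_0(\eps)$. Neither bound depends on $\Delta$ or on the size of the color space, and both match known lower bounds for each fixed $\Delta\geq\Delta_0(\eps)$. The threshold $\Delta_0(\eps)$ and the hidden constants are polynomial in $1/\eps$.

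In the same range of large degrees, Chang and Dolatabadi recently obtained $\widetilde O(\log^2 n)$ deterministic rounds with lists of size $(\frac32+\eps)\Delta$. They asked whether this round complexity is possible with $(1+\eps)\Delta$ colors. Our result answers their question and also saves a logarithmic factor.

The algorithm uses neither network decomposition nor the Lov\'asz Local Lemma. Its main step computes a partial coloring in which every uncolored edge is charged to an endpoint and every vertex receives few charges. This goal is weak enough that a nibble process can be derandomized by a constant number of degree splitting computations. As a subroutine, we solve list $K\Delta$-edge coloring, for a large absolute constant $K$, in $O(\log\Delta+\log^* n)$ deterministic rounds.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the $\LOCAL$ model~\cite{Linial92}. The input is a simple graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$, and it also serves as the communication network. The vertices have distinct $O(\log n)$-bit identifiers. They know $\Delta$, a polynomial upper bound on $n$, and the inputs on their incident edges. They communicate with their neighbors in synchronous rounds, with no limit on message size or local computation, and only the number of rounds is counted.

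Randomized algorithms use private coins and must succeed \emph{with high probability}, that is, fail with probability at most $n^{-C}$ for any desired constant $C$. The notation $\widetilde O(\cdot)$ hides factors polynomial in $\log\log n$. A hypothesis of the form $x\geq\poly(y)$ means that $x$ is at least a suitable fixed polynomial in $y$.

\subsection{List Edge Coloring}

An instance of \emph{list $k$-edge coloring} gives each edge $e$ a set $L(e)$ of at least $k$ colors. We must pick a color from $L(e)$ for each $e$ so that edges with a common endpoint get different colors. Colors are natural numbers, and we assume no bound on their size. If all lists are equal, this is ordinary edge coloring.

\paragraph{The greedy threshold.}
With lists of size $2\Delta-1$, every partial solution can be extended. Fischer, Ghaffari, and Kuhn~\cite{FGK17} first solved this case in polylogarithmic deterministic time. Later algorithms take $\widetilde O(\log^{5/3}n)$ rounds~\cite{GG24}, or $\poly(\log\Delta)+O(\log^* n)$ rounds if the color space has size $\poly(\Delta)$~\cite{BBKO22}.

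\paragraph{Below the greedy threshold.}
Chang, He, Li, Pettie, and Uitto~\cite{CHLPU20} proved that ordinary $(2\Delta-2)$-edge coloring needs $\Omega(\log_\Delta n)$ deterministic and $\Omega(\log_\Delta\log n)$ randomized rounds. For ordinary edge coloring of bounded-degree graphs, deterministic $O(\log n)$-round algorithms are known with $2\Delta-2$ colors~\cite{JMS25}, with about $3\Delta/2$ colors~\cite{BMNSU25,MNS26}, and, in bipartite graphs, with $\Delta+1$ colors~\cite{BBN26}. Blikstad, Maus, and de Vos~\cite{BMV26} use $(1+\eps)\Delta+O(\sqrt{\log n})$ colors and $\widetilde O(\log^2n)$ deterministic rounds. Davies~\cite{Davies23} uses $\Delta+o(\Delta)$ colors and $\poly(\log\log n)$ randomized rounds.

\paragraph{List edge coloring.}
A common strategy for ordinary edge coloring is to cut the graph into low-degree subgraphs and give each its own block of colors. This fails for lists, since a list need not meet the block given to its edge. Even the existence of list $(1+\eps)\Delta$-edge colorings for $\Delta\geq\Delta_0(\eps)$ is a substantial theorem, due to Kahn~\cite{Kahn96}.

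Elkin, Pettie, and Su~\cite{EPS15} find such a coloring with a randomized distributed algorithm. It takes $O(\log^*\Delta)$ rounds when $\Delta\geq\log^2n$. For small degrees it relies on the distributed Lov\'asz Local Lemma, for which $\poly(\log\log n)$-round algorithms are now available~\cite{FGHMN26}. Derandomizing it by network decomposition~\cite{GG24} costs $\widetilde O(\log^3 n)$ rounds in the worst case; see~\cite{CD26}.

The closest work to ours is by Chang and Dolatabadi~\cite{CD26}. Using introvert clustering, they solve list $(\frac32+\eps)\Delta$-edge coloring for $\Delta\geq\Delta_0(\eps)$ in $\widetilde O(\log^2 n)$ deterministic and $O(\log^2n)$ randomized rounds. They ask whether $\widetilde O(\log^2n)$ rounds suffice for $(1+\eps)\Delta$ colors. We improve both the list size and the running time.

\begin{restatable}[List edge coloring]{theorem}{mainthm}
\label{thm:main}
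Let $0<\eps\leq1/2$. On simple graphs of maximum degree $\Delta\geq\poly(1/\eps)$, list $(1+\eps)\Delta$-edge coloring can be solved in the $\LOCAL$ model in $\poly(1/\eps)\cdot\log n$ deterministic rounds, and in $\poly(1/\eps)\cdot\log\log n$ randomized rounds with high probability.
\end{restatable}

Together with~\cite{CHLPU20}, this shows that for fixed $\eps\leq 1/2$ and fixed large $\Delta$, the deterministic complexity is $\Theta(\log n)$ and the randomized complexity is $\Theta(\log\log n)$. Table~\ref{tab:comparison} compares the results.

One case of the theorem in~\cite{CD26} is not covered by ours. Their bound also holds for bipartite graphs of small degree, whereas Theorem~\ref{thm:main}, even with $\eps=1/2$, needs $\Delta$ to exceed an absolute constant.

\begin{table}[ht]
\centering
\caption{List edge coloring for constant $0<\eps<1/2$ and $\Delta\geq\Delta_0(\eps)$. Here $\nu>0$ is any constant.}
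\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
List size & Type & Rounds & Reference\\
\midrule
$2\Delta-2$ & Deterministic & $\Omega(\log_\Delta n)$ & \cite{CHLPU20}\\
$2\Delta-2$ & Randomized & $\Omega(\log_\Delta\log n)$ & \cite{CHLPU20}\\
\midrule
$(1+\eps)\Delta$ & Randomized & $O(\lceil\Delta^{\nu-1}\log n\rceil+\log^*\Delta)$ & \cite{EPS15}\\
$(1+\eps)\Delta$ & Deterministic & $\widetilde O(\lceil\Delta^{\nu-1}\log n\rceil\log^2n)$ & \cite{EPS15,GG24}\\
$(\frac32+\eps)\Delta$ & Randomized & $O(\log^2 n)$ & \cite{CD26}\\
$(\frac32+\eps)\Delta$ & Deterministic & $\widetilde O(\log^2 n)$ & \cite{CD26}\\
\midrule
$(1+\eps)\Delta$ & Randomized & $O(\log\log n)$ & Theorem~\ref{thm:main}\\
$(1+\eps)\Delta$ & Deterministic & $O(\log n)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Edge Coloring with Long Lists}

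Our algorithm repeatedly colors subgraphs in which the lists are much longer than the degrees. The algorithms of~\cite{BBKO22,GG24} take more than $O(\log n)$ rounds on these instances when $\Delta$ is large, so we use the extra length to go faster.

\begin{restatable}[Long lists]{theorem}{longthm}
\label{thm:long}
There is an absolute constant $K$ such that, given an upper bound $D\geq2$ on the maximum degree, list $KD$-edge coloring can be solved in $O(\log D+\log^*n)$ deterministic rounds, and in $O(\log\log n)$ randomized rounds with high probability.
\end{restatable}

\subsection{Our Technique: Charged Partial Colorings}

We treat the deterministic and randomized settings together. Put $\Lambda=\log n$ in the first and $\Lambda=\log\log n$ in the second. A statement involving $\Lambda$ is claimed in both settings, with high probability in the second. All numerical parameters and their reciprocals are at most $\poly(n)$, so a union bound covers all calls to randomized subroutines.

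\begin{definition}[Charged partial coloring]
An \emph{$r$-charged partial coloring} is a proper coloring of some of the edges from their lists, together with an orientation of the uncolored edges in which every vertex has outdegree at most $r$. An uncolored edge is \emph{charged} to its tail.
\end{definition}

\begin{restatable}[Charged partial coloring]{theorem}{chargedthm}
\label{thm:charged}
Let $\alpha,\gamma\in(0,1/4]$, and let $\ell\geq\poly(1/(\alpha\gamma))$ be an integer. If all degrees are at most $(1-3\alpha)\ell$ and all lists have size $\ell$, then a $\gamma\ell$-charged partial coloring can be computed in $\poly(1/(\alpha\gamma))\cdot\Lambda$ rounds.
\end{restatable}

\paragraph{Construction.}
The nibble method colors a small part of the graph at a time. For it to continue, the colors used at a vertex $u$ must look random to each neighbor of $u$. We express this by two statistics for every edge at $u$, each changing linearly with the colors that $u$ uses. Keeping all of them small is the task usually given to the Local Lemma.

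In a charged coloring, $u$ may give up the few edges whose statistics become large. It therefore only needs to control their sum of squares. To first order, the change in this sum is a single linear function of the colors chosen at $u$. One linear function per vertex can be balanced by degree splitting, which takes $O(\Lambda)$ rounds for constant accuracy.

\paragraph{Why charging is enough.}
A vertex can still have many uncolored incoming edges. However, each of them has $\eps\Delta$ list colors that are unused at the head, simply by counting. The tail has few outgoing edges, so it can supply their colors from a small reserve chosen in advance. We make the reserves of nearby vertices almost uncorrelated in pairs. Then the set of colors used at the head, whatever it is, correlates with the reserves of only constantly many neighbors.

\paragraph{Ideas taken from earlier work.}
The nibble method for edge coloring appears in~\cite{Kahn96,DGP98}, and reserved colors appear in~\cite{MR00}. Our multiplicative reweighting of available colors follows online edge coloring algorithms~\cite{KLSST22,BSVW24}. Controlling a vector through one linear constraint per step is the idea of Blackwell's approachability theorem~\cite{Blackwell56}. Scheduling by a weighted defective coloring is familiar from local rounding~\cite{GK21}. Further sources are named where we use them.

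\subsection{Roadmap}

Section~\ref{sec:main} derives Theorem~\ref{thm:main} from Theorems~\ref{thm:long} and~\ref{thm:charged}. These are proved in Sections~\ref{sec:long} and~\ref{sec:charged}, respectively. Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:reserve} constructs the reserves, and Appendix~\ref{app:standard} proves the versions of two standard tools that we need.

\section{List Edge Coloring}
\label{sec:main}

This section turns a charged partial coloring into a complete one. A color is \emph{used at} $v$ if some edge at $v$ has received it. We regard real functions on colors as vectors. Products of vectors are pointwise, $\one_S$ is the indicator of $S$, and $\ip fg=\sum_cf(c)g(c)$. We write $uv$ for the edge $\{u,v\}$.

\subsection{Reserving Colors}

The next lemma gives each vertex a set of colors that behaves, in pairs, like a random set of density $\rho$. It is proved in Appendix~\ref{app:reserve}.

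\begin{restatable}[Reserves]{lemma}{reservelem}
\label{lem:reserve}
Let $\rho,\zeta\in(0,1/2]$, and let $\lambda\geq\poly(1/\zeta)$ be an integer. Suppose that all degrees are at most $\lambda$ and all lists have size $\lambda$. In $O(\log^*n)$ deterministic rounds, every vertex $v$ can choose a set $R_v$ of colors such that the vectors $r_v=\one_{R_v}-\rho$ satisfy the following.
\begin{enumerate}
\item[(a)] For every edge $e=uv$, with the endpoints in either order,
\[
\Big|\sum_{c\in L(e)}r_u(c)\Big|\leq\zeta\lambda
\qquad\text{and}\qquad
\Big|\sum_{c\in L(e)}r_u(c)r_v(c)\Big|\leq\zeta\lambda .
\]
\item[(b)] For all distinct edges $e=uv$ and $e'=u'v$,
\[
\Big|\sum_{c\in L(e)\cap L(e')}r_u(c)r_{u'}(c)\Big|\leq\zeta\lambda .
\]
\end{enumerate}
\end{restatable}

\subsection{The Distributed Coloring Algorithm}

\mainthm*

\begin{proof}
Shorten every list to size $\lambda=\lceil(1+\eps)\Delta\rceil$. With $K$ from Theorem~\ref{thm:long}, set
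\[
\rho=\frac{\eps}{12},\qquad \zeta=\frac{\rho^4}{2},\qquad
\gamma=\frac{\rho^2}{4K},\qquad h=\Big\lceil\frac2\gamma\Big\rceil .
\]
Since $\eps\leq1/2$, we have $\Delta\leq(1-8\rho)\lambda$. The hypothesis on $\Delta$ lets us assume that $\gamma\lambda\geq2h/\rho^4$, and that $\lambda$ is large enough for the applications of Lemma~\ref{lem:reserve} and Theorem~\ref{thm:charged} below. By the choice of $\gamma$, Theorem~\ref{thm:long} applies to any subgraph with degrees at most $2\gamma\lambda$ and lists of size at least $\rho^2\lambda/2$.

Compute the sets $R_v$ of Lemma~\ref{lem:reserve}. By part (a), $|L(e)\cap R_v|\leq2\rho\lambda$ whenever $v$ is an endpoint of $e$.

\paragraph{Phase 1: no reserved colors.}
For each edge $e=uv$, the set $L(e)\setminus(R_u\cup R_v)$ has at least $\ell=\lceil(1-4\rho)\lambda\rceil$ colors. Moreover,
\[
\Delta\leq(1-4\rho)^2\lambda\leq(1-3\rho)\ell .
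\]
Apply Theorem~\ref{thm:charged} to $\ell$-element subsets of these sets, with $\alpha=\rho$. The uncolored edges now have an orientation with outdegree at most $\gamma\lambda$, which we keep fixed.

\paragraph{Phase 2: colors reserved by the tail.}
In this phase an edge directed from $u$ to $v$ may only receive a color of $R_u\setminus R_v$. A color of $R_u$ can therefore be used at $u$ only by an outgoing edge. Thus, until the end of the phase,
\begin{equation}
\label{eq:reserve-use}
\text{at most $\gamma\lambda$ colors of $R_u$ are used at $u$, for every $u$.}
\end{equation}

Each vertex distributes its incoming edges evenly over $h$ batches, putting at most $\lceil\lambda/h\rceil\leq\gamma\lambda$ in each. Every batch has maximum degree at most $2\gamma\lambda$. We process the batches one after another.

At the start of a batch, let $U_v$ be the set of colors outside $R_v$ that are used at $v$, so $|U_v|\leq\Delta$. For an edge $e$ of the batch directed from $u$ to $v$, put $f_e=r_u\one_{L(e)}$. Call $e$ \emph{bad} if $\ip{f_e}{\one_{U_v}}>\rho^2\lambda$.

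Suppose that $s$ bad edges enter $v$. Their vectors satisfy $\|f_e\|_2^2\leq\lambda$, and $\ip{f_e}{f_{e'}}\leq\zeta\lambda$ for $e\neq e'$ by Lemma~\ref{lem:reserve}(b). Summing over these edges and applying Cauchy--Schwarz gives
\[
(s\rho^2\lambda)^2\leq|U_v|\cdot\Big\|\sum_ef_e\Big\|_2^2\leq\lambda\,(s\lambda+s^2\zeta\lambda).
\]
As $\zeta=\rho^4/2$, it follows that $s\leq2/\rho^4$.

Now suppose that $e$ is not bad, and let $W=L(e)\setminus(R_v\cup U_v)$. No color of $W$ is used at $v$, and $|W|\geq\lambda-2\rho\lambda-\Delta\geq6\rho\lambda$. The complement of $R_v$ has indicator $1-\rho-r_v$. Hence Lemma~\ref{lem:reserve}(a) gives
\[
|W\cap R_u|
=\rho|W|+\sum_{c\in L(e)}r_u(c)\big(1-\rho-r_v(c)\big)-\ip{f_e}{\one_{U_v}}
\geq(5\rho^2-2\zeta)\lambda .
\]
By~\eqref{eq:reserve-use}, at least $\rho^2\lambda$ of these colors are also unused at $u$. With these colors as lists, Theorem~\ref{thm:long} colors all edges of the batch that are not bad.

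\paragraph{Phase 3: colors reserved by both endpoints.}
The remaining edges have outdegree at most $\gamma\lambda$ and indegree at most $2h/\rho^4\leq\gamma\lambda$. For such an edge $e=uv$, Lemma~\ref{lem:reserve}(a) gives
\[
|L(e)\cap R_u\cap R_v|=\sum_{c\in L(e)}(\rho+r_u(c))(\rho+r_v(c))\geq(\rho^2-2\zeta)\lambda .
\]
By~\eqref{eq:reserve-use}, at least $(\rho^2-2\zeta-2\gamma)\lambda\geq\rho^2\lambda/2$ of these colors are unused at both endpoints. One more call to Theorem~\ref{thm:long} completes the coloring.

\paragraph{Round complexity.}
We call Lemma~\ref{lem:reserve} once, Theorem~\ref{thm:charged} once, and Theorem~\ref{thm:long} $h+1$ times. The total is $\poly(1/\eps)\cdot\Lambda$ rounds.
\end{proof}

\section{Edge Coloring with Long Lists}
\label{sec:long}

We first treat bipartite graphs and then reduce the general case to them. We use the standard estimate that a binomial variable with mean at most $x/8$ is at least $x$ with probability at most $(\mathrm e/8)^x\leq\exp(-x)$.

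\subsection{Bipartite Graphs}

The following algorithm combines the usual random construction of expanders with a proposal procedure in the style of~\cite{HKP98}.

\begin{lemma}
\label{lem:bip}
Consider a bipartite graph with degrees at most $D$, where $D\geq2$, in which every vertex knows its side. List $300D$-edge coloring of this graph can be solved in $O(\log D)$ deterministic rounds.
\end{lemma}

\begin{proof}
Shorten the lists to size $300D$. Put $Z=300D^2+1$ and $d=32\lceil2\ln Z\rceil$.

\paragraph{The proposal procedure.}
Call the vertices on one side \emph{senders} and the others \emph{receivers}. Suppose that each edge $e$ of some set has a set $S(e)\subseteq L(e)$ of \emph{candidates}, and that at each sender every color is a candidate of at most $Q$ edges.

We run $Q$ iterations. In iteration $i$, each sender offers each color $c$ that is still unused at it to the $i$th of its edges having $c$ as a candidate, if there is one. Each receiver examines its offers one by one. It accepts an offer if the edge is still uncolored and the color is still unused at the receiver, and it informs the senders.

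The coloring stays proper, because a sender offers a color to only one edge at a time. After these $O(Q)$ rounds, every candidate of an uncolored edge is used at one of its endpoints.

If $D\leq d$, we take $S(e)=L(e)$ and $Q=D$, and this colors every edge. Assume from now on that $D>d$. Put $m=\lceil256D/d\rceil$, so that $md\leq257D$.

\paragraph{Buckets.}
Each vertex $v$ partitions the list of each incident edge into $m$ \emph{buckets} with the following property.
\begin{quote}
$(\star)$ Let $A$ be a nonempty set of edges at $v$. For each $e\in A$, choose at least $d/2$ colors from a single bucket of $e$. Then more than $16|A|$ distinct colors are chosen in total.
\end{quote}
To see that this is possible, put every color of every list in an independent uniformly random bucket. If $(\star)$ fails with $|A|=s$, then there are $s$ buckets of distinct edges and a set $Y$ of at most $16s$ colors, such that the intersections of these buckets with $Y$ have total size at least $ds/2$.

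For a fixed choice of edges, bucket indices, and $Y$, this total is binomial with mean at most $16s^2/m\leq ds/16$. It reaches $ds/2$ with probability at most $\exp(-ds/2)\leq Z^{-32s}$. There are fewer than $Z$ buckets and fewer than $Z$ colors at $v$, hence at most $Z^{17s}$ choices. Since $\sum_{s\geq1}Z^{-15s}<1$, suitable partitions exist, and $v$ finds them by exhaustive search. The two endpoints of an edge may partition its list differently.

\paragraph{One recursive call.}
A call receives a set $F$ of uncolored edges and a degree bound for $F$ on each side. The bounds are positive reals and are at most $D$. Let them be $a\leq b$, and let the side with bound $a$ be the senders. Put
\[
Q=\Big\lceil\frac{ad}{32D}\Big\rceil\leq\frac d{32}.
\]

Each sender chooses $d$ candidates for each of its edges in $F$, one edge at a time. A color is \emph{full} if the sender has already chosen it $Q$ times in this call. At most $ad/Q\leq32D$ colors are full. Thus the next edge has at least $266D\geq md$ list colors that are neither full nor used at an endpoint. Some $d$ of them lie in a single bucket of the \emph{receiver}, and these become the candidates.

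If $Q=1$, the candidate sets at each sender are disjoint. By $(\star)$ and Hall's theorem, each receiver can select distinct candidates for all its edges in $F$. This colors $F$ and ends the call.

Otherwise, run the proposal procedure. Each edge that stays uncolored has an endpoint at which at least $d/2$ of its candidates became used during this call. Charge the edge to such an endpoint.
\begin{itemize}
\item A sender used at most $a$ colors in this call, each a candidate of at most $Q$ of its edges. It receives at most $aQ/(d/2)\leq a/16$ charges.
\item A receiver used at most $b$ colors in this call. By $(\star)$, it receives at most $b/16$ charges.
\end{itemize}
We recurse on the edges charged to senders, with bounds $a/16$ and $b$. When that call has finished, we recurse on the edges charged to receivers, with bounds $a$ and $b/16$.

\paragraph{Round complexity.}
The first call has both bounds equal to $D$. At depth $t$ the product of the bounds is $D^2/16^t$. The smaller bound is then at most $D/4^t$, so $Q\leq\lceil d/4^t\rceil$. Hence the depth is at most $\lceil\log_4d\rceil$. The recursion tree depends only on $D$, so all vertices can follow the same schedule. The number of rounds is
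\[
\sum_{t=0}^{\lceil\log_4d\rceil}2^t\cdot O(1+d/4^t)=O(d)=O(\log D).\qedhere
\]
\end{proof}

\subsection{General Graphs}

\longthm*

\begin{proof}
We may assume that $D\leq\poly(n)$. Fix an integer $K_1\geq2400$ such that Lemma~\ref{lem:reserve} applies with $\zeta=1/16$ to all $\lambda\geq K_1$, and let $K=K_1+2$.

\paragraph{The deterministic algorithm.}
Here lists of size $\lambda=K_1D$ suffice. Apply Lemma~\ref{lem:reserve} with $\rho=1/2$ and $\zeta=1/16$, and direct each edge toward its endpoint of larger identifier. For an edge $e$ directed from $u$ to $v$, keep only the colors in $R_u\setminus R_v$. Their number is
\[
\sum_{c\in L(e)}\big(\tfrac12+r_u(c)\big)\big(\tfrac12-r_v(c)\big)\geq\big(\tfrac14-2\zeta\big)\lambda\geq300D .
\]
At any vertex, the lists of outgoing edges are now disjoint from those of incoming edges. We may therefore split each vertex into an outgoing copy and an incoming copy, and apply Lemma~\ref{lem:bip}.

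\paragraph{The randomized algorithm.}
We first lower the degree to $C\ln n$ by standard random color trials, where $C$ is a large constant. This part is skipped if $D\leq C\ln n$.

Order the edges by the identifiers of their endpoints. In one trial, each uncolored edge draws a uniformly random list color that is unused at both endpoints. There are at least $K_1D$ such colors. The edge keeps its color unless an earlier adjacent edge drew the same one.

Let $D_0=D$ and $D_{i+1}=\max\{D_i^2/(2D),\,C\ln n\}$. Suppose that the uncolored edges have maximum degree at most $D_i$. Conditioned on all earlier draws, an edge fails with probability at most $2D_i/(K_1D)\leq D_i/(16D)$. The number of failures at a vertex is thus dominated by a binomial variable with mean at most $D_{i+1}/8$. It exceeds $D_{i+1}$ with probability at most $n^{-C}$.

The ratio $D_i/(2D)$ starts at $1/2$ and is squared in each trial until $D_i=C\ln n$. This takes $O(\log\log n)$ trials. The deterministic algorithm then finishes in $O(\log\log n)$ rounds.
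\end{proof}

\section{Construction of Charged Partial Colorings}
\label{sec:charged}

This section proves Theorem~\ref{thm:charged}. We begin with the rounding step, then schedule the edges, and finally describe and analyze the coloring process.

\subsection{Rounding with One Constraint per Vertex}

We use the following form of degree splitting. It comes from the method of~\cite{GHKMSU17}, and Appendix~\ref{app:standard} contains a proof.

\begin{lemma}[Degree splitting]
\label{lem:split}
Let $k$ be a power of two and let $0<\theta\leq1/2$. In $\poly(k/\theta)\cdot\Lambda$ rounds, the edges of a graph can be partitioned into $k$ parts so that the degree of every vertex $v$ in every part differs from $\deg(v)/k$ by at most $\theta\deg(v)+6$.
\end{lemma}

The next lemma balances one linear function at each vertex. It leaves each edge a large set of colors, so that conflicts can be resolved afterward.

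\begin{lemma}[Rounding]
\label{lem:round}
Let $k\geq2$ be a power of two, and let $H$ be a bipartite graph whose vertices know their sides. Suppose that each edge $e$ has a finitely supported distribution $P_e$ on colors, and each vertex $v$ has a vector $g_v$ with entries in $[-1,1]$. In $\poly(k)\cdot\Lambda$ rounds, we can compute for each edge a subset $J(e)$ of the support of $P_e$ with the following properties.
\begin{itemize}
\item $P_e(J(e))\geq k^{-3}$.
\item For every choice of colors $\chi(e)\in J(e)$ and every vertex $v$,
\[
\Big|\sum_{e\ni v}\big(\ip{g_v}{P_e}-g_v(\chi(e))\big)\Big|\leq\frac{9\deg_H(v)}k+24k^9 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Partition $[-1,1]^2$ into $k^2$ square cells of side $2/k$. Distances in this proof are in the maximum norm. For an edge $e=uv$ with $u$ on the left, map each color $c$ to the point $(g_u(c),g_v(c))$, and let $z_e$ be the mean of this point under $P_e$.

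Call a cell \emph{heavy} for $e$ if it has probability at least $k^{-3}$. The other cells have total probability at most $1/k$, so conditioning on the heavy cells moves the mean by at most $2/k$. Moving each point to the center of its cell moves the mean by at most another $1/k$.

By Carath\'eodory's theorem, the new mean is a convex combination of the centers of three heavy cells, not necessarily distinct. Round the first two coefficients down to multiples of $1/k$ and add the difference to the third. This moves the mean by at most $4/k$. Repeating each cell according to its coefficient, we obtain a sequence of $k$ heavy cells whose centers have average within $7/k$ of $z_e$. Call this sequence the \emph{type} of $e$. There are at most $k^6(k+1)^2\leq4k^8$ types.

For all types in parallel, apply Lemma~\ref{lem:split} with $\theta=k^{-2}$ to the edges of that type. If $e$ lands in part $j$, let $J(e)$ consist of the colors in the support of $P_e$ that map to the $j$th cell of its type. This cell is heavy, which gives the first property.

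For the second, let $v$ be a left vertex; right vertices are symmetric. Suppose that $v$ has $x$ edges of some type. Add up the first coordinates of the centers of the cells assigned to them. This sum differs from $x$ times the average for the type by at most $k(x/k^2+6)$. Over all types, these errors total at most $\deg_H(v)/k+24k^9$. Each edge contributes a further error of at most $7/k$ from its type, and at most $1/k$ from the position of $\chi(e)$ in its cell.
\end{proof}

\subsection{Scheduling the Edges}

For the rest of the section, assume the hypotheses of Theorem~\ref{thm:charged}. Set
\[
B=\frac2\alpha,\qquad\beta=\frac{\alpha^5}{50},\qquad\delta=\frac1{KB^2k^3},
\]
where $k$ is the least power of two with $k\geq144B^2/(\gamma\beta^2)$. These choices give
\begin{equation}
\label{eq:params}
\frac{36B^2}{k}\leq\frac{\gamma\beta^2}4,\qquad
8B^4\delta\leq\frac{\gamma\beta^2}4,\qquad
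2B^2\delta\leq\beta,\qquad
4\delta\leq\frac\gamma4 .
\end{equation}
We may assume that $\ell\geq2/\delta$.

When a vertex \emph{drops} an edge, the edge stays uncolored and is charged to that vertex. If both endpoints drop it at once, the one with the smaller identifier takes the charge.

The schedule comes from a weighted defective coloring~\cite{Kuhn09,KS18}. Appendix~\ref{app:standard} proves the following version.

\begin{lemma}[Defective coloring]
\label{lem:defective}
Let $0<\theta\leq1/2$. Suppose that each pair of distinct vertices at distance at most two has a nonnegative weight, known to both. In $O(\log^*n)$ deterministic rounds, $V$ can be partitioned into $\poly(1/\theta)$ classes so that, at each vertex, at most a $\theta$-fraction of the incident weight goes to its own class.
\end{lemma}

Give a pair $\{u,u'\}$ weight equal to its number of common neighbors, plus $\ell$ if $uu'\in E$. The total weight at a vertex is at most $2\ell^2$. Apply Lemma~\ref{lem:defective} with $\theta=\delta^2$.

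A vertex $u$ now drops an edge $uv$ if $v$ lies in the class of $u$, or if $v$ has more than $\delta\ell$ neighbors in that class. Each such $v$ accounts for at least $\delta\ell-1\geq\delta\ell/2$ of the weight from $u$ to its own class. That weight is at most $2\delta^2\ell^2$, so $u$ drops at most $4\delta\ell\leq\gamma\ell/4$ edges.

Let $G_0$ be the graph of the remaining edges. In $G_0$, every class is independent, and every vertex has at most $\delta\ell$ neighbors in each class. Number the unordered pairs of distinct classes by $1,\ldots,T$, where $T=\poly(1/\delta)$. For an edge $e$ of $G_0$, let $\tau(e)$ be the number of the pair of classes that it joins. Our last requirement on $\ell$ is
\begin{equation}
\label{eq:ell}
96B^2k^9T\leq\gamma\beta^2\ell/4 .
\end{equation}

\subsection{The Coloring Process}

The process works on $G_0$ and has $T$ steps. Among the edges not dropped before step $t$, those with $\tau(e)=t$ form the set $F_t$, and those with $\tau(e)>t$ are said to \emph{wait} in step $t$. Step $t$ colors all of $F_t$. The graph $F_t$ is bipartite with known sides. Its degrees $\deg_t(v)$ satisfy
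\[
\deg_t(v)\leq\delta\ell\qquad\text{and}\qquad\sum_t\deg_t(v)\leq\ell .
\]

\paragraph{The state.}
A superscript $t$ on a state variable denotes its value after step $t$. Each vertex $v$ has a \emph{budget} $p_v(c)$ for each color $c$, initially $1$. Define
\[
a_v(c)=\begin{cases}0&\text{if $c$ is used at $v$,}\\ 1/p_v(c)&\text{otherwise.}\end{cases}
\]
A color $c$ is \emph{exhausted} at $v$ if $p_v(c)<\alpha$. It is \emph{open} at $v$ if it is neither used nor exhausted there.

The steps in which an edge waits form an initial segment. Let $\sigma_t(e)$ be the number of steps among $1,\ldots,t$ in which $e$ waits. The \emph{excess demand} at $v$ is the vector
\begin{equation}
\label{eq:y}
y_v^t=\frac1\ell\sum_{e=uv\in E(G_0)}\one_{L(e)}\big(a_u^{\sigma_t(e)}-1\big).
\end{equation}
Thus $y_v^0=0$, and the term of an edge is frozen once the edge stops waiting.

Finally, each vertex $u$ keeps two real \emph{accounts} $X_{u,e}$ and $Y_{u,e}$ for each edge $e=uv$ of $G_0$. Both start at zero. They record the effect of $u$ on the weight available to $e$ and on $\|y_v\|_2^2$, respectively. If $e$ waits in step $t$, their \emph{test vectors} in that step are
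\[
\one_{L(e)}a_v^{t-1}\ \text{ for }X_{u,e},\qquad\qquad\one_{L(e)}y_v^{t-1}\ \text{ for }Y_{u,e}.
\]
Otherwise both test vectors are zero. When $u$ and $t$ are fixed, we write $A_1,A_2,\ldots$ for the values of the at most $2\ell$ accounts of $u$ at the start of step $t$, and $f_1,f_2,\ldots$ for their test vectors.

\paragraph{Step $t$.}
\begin{enumerate}
\item For $e=uv\in F_t$, let $w_e(c)=a_u^{t-1}(c)a_v^{t-1}(c)/\ell$ if $c\in L(e)$ is open at both endpoints, and let $w_e(c)=0$ otherwise. Put $m_e=\sum_cw_e(c)$ and $P_e=w_e/m_e$.

\item Each vertex $u$ computes the vectors
\[
q_u^t=\sum_{e\in F_t,\ e\ni u}P_e,\qquad
b_u^t=\frac{a_u^{t-1}}{1-q_u^t},\qquad
g_u^t=\frac{b_u^t}{2B^2\ell}\sum_iA_if_i .
\]

\item Apply Lemma~\ref{lem:round} to $F_t$ with the distributions $P_e$ and the vectors $g_u^t$. Then color $F_t$ properly from the lists $J(e)$, using Theorem~\ref{thm:long}.

\item Each vertex $u$ sets $p_u^t=p_u^{t-1}(1-q_u^t)$ and computes $\xi_u^t=a_u^t-a_u^{t-1}$. It adds $\ip{f_i}{\xi_u^t}/\ell$ to its $i$th account, for each $i$.

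\item Each vertex $u$ drops every waiting edge $e$ for which $|X_{u,e}|>\beta$ or $|Y_{u,e}|>\beta$.
\end{enumerate}

Call step $t$ \emph{regular} if $m_e\geq1-\alpha$ for all $e\in F_t$. This depends only on the state before the step.

\begin{lemma}
\label{lem:step}
If steps $1,\ldots,t$ are regular, then they can be carried out, and they produce a proper partial coloring from the lists. Moreover, the following hold for every vertex $u$.
\begin{enumerate}
\item[(a)] $p_u^t\geq\alpha/2$, $\ 0\leq a_u^t\leq B$, and $\|y_u^t\|_\infty\leq B$.
\item[(b)] $\xi_u^t=b_u^t(q_u^t-I_u^t)$, where $I_u^t$ is the indicator of the colors that become used at $u$ in step $t$.
\item[(c)] $\|\xi_u^t\|_\infty\leq B$ and $\|\xi_u^t\|_1\leq2B\deg_t(u)$.
\item[(d)] In step $t$, each account of $u$ changes by at most $2B^2\deg_t(u)/\ell$. Afterward its absolute value is at most $2\beta$.
\end{enumerate}
\end{lemma}

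\begin{proof}
We use induction on $t$. The bounds in (a) and the bound $2\beta$ hold initially.

An open color has $a_u^{t-1}(c)\leq1/\alpha$. By regularity, $P_e(c)\leq B^2/\ell$, and so $q_u^t(c)\leq B^2\delta\leq1/2$. If $c$ is not open at $u$, then $q_u^t(c)=0$. In both cases $p_u^t(c)\geq\alpha/2$ and $0\leq b_u^t(c)\leq B$. By induction, $|A_i|\leq1$ and $\|f_i\|_\infty\leq B$. Hence $\|g_u^t\|_\infty\leq1$, and Lemma~\ref{lem:round} applies.

The sets it returns satisfy $|J(e)|\geq k^{-3}\ell/B^2=K\delta\ell$. So Theorem~\ref{thm:long} applies with $D=\lfloor\delta\ell\rfloor$. The colors in $J(e)$ belong to $L(e)$ and are unused at both endpoints, so the coloring stays proper. Part (a) follows from $p_u^t\geq\alpha/2$ and~\eqref{eq:y}.

By definition, $a_u^t=b_u^t(1-I_u^t)$ and $a_u^{t-1}=b_u^t(1-q_u^t)$. This gives (b). Part (c) follows because $q_u^t$ and $I_u^t$ have entries in $[0,1]$ and $\|q_u^t\|_1=\|I_u^t\|_1=\deg_t(u)$.

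Finally, $|\ip{f_i}{\xi_u^t}|/\ell\leq2B^2\deg_t(u)/\ell\leq2B^2\delta\leq\beta$. An account can change only if its edge waits, in which case its absolute value was at most $\beta$ before the step. This proves (d).
\end{proof}

\subsection{Completing the Construction}

We first show that small accounts keep the process going. We then show that few accounts become large.

\begin{lemma}
\label{lem:regular}
Every step is regular.
\end{lemma}

\begin{proof}
Let $0\leq t<T$, and suppose that steps $1,\ldots,t$ are regular. We show that step $t+1$ is regular.

\paragraph{The excess demand is small.}
Fix a vertex $v$. For $s\leq t$, equation~\eqref{eq:y} gives
\[
z^s:=y_v^s-y_v^{s-1}=\frac1\ell\sum_{\substack{e=uv\\ e\text{ waits in step }s}}\one_{L(e)}\,\xi_u^s .
\]
The vector $\xi_u^s$ vanishes unless $u$ lies in one of the two classes of step $s$. At most $2\delta\ell$ neighbors of $v$ in $G_0$ lie in these classes. Lemma~\ref{lem:step}(c) therefore gives
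\[
\|z^s\|_\infty\leq2\delta B
\qquad\text{and}\qquad
\sum_{s\leq t}\|z^s\|_1\leq\frac1\ell\sum_{u:\,uv\in E(G_0)}\ \sum_{s\leq t}2B\deg_s(u)\leq2B\ell .
\]
The accounts were defined so that $\sum_{s\leq t}\ip{y_v^{s-1}}{z^s}=\sum_{e=uv}Y_{u,e}^t$. By Lemma~\ref{lem:step}(d), this sum is at most $2\beta\ell$. Consequently,
\begin{equation}
\label{eq:variance}
\|y_v^t\|_2^2=\sum_{s\leq t}\big(2\ip{y_v^{s-1}}{z^s}+\|z^s\|_2^2\big)\leq4\beta\ell+4B^2\delta\ell\leq6\beta\ell .
\end{equation}

\paragraph{Few colors are exhausted.}
Fix a color $c$. Since $p_v^{s-1}(c)a_v^{s-1}(c)\leq1$ and step $s$ is regular,
\[
p_v^{s-1}(c)-p_v^s(c)=p_v^{s-1}(c)\,q_v^s(c)\leq\frac1{(1-\alpha)\ell}\sum_{e=uv\in F_s}\one_{L(e)}(c)\,a_u^{s-1}(c).
\]
An edge $e\in F_s$ with $s\leq t$ has $\sigma_t(e)=s-1$. Sum over $s\leq t$, and add the nonnegative terms of all other edges at $v$. Using the degree bound $(1-3\alpha)\ell$, we get
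\[
1-p_v^t(c)\leq\frac1{(1-\alpha)\ell}\sum_{e=uv\in E(G_0)}\one_{L(e)}(c)\,a_u^{\sigma_t(e)}(c)\leq\frac{1-3\alpha+y_v^t(c)}{1-\alpha}.
\]
If $c$ is exhausted at $v$, the left side exceeds $1-\alpha$, and so $y_v^t(c)>\alpha$. By~\eqref{eq:variance}, at most $6\beta\ell/\alpha^2$ colors are exhausted at $v$.

\paragraph{The next edges have enough weight.}
Let $e=uv\in F_{t+1}$. This edge waited in every step $s\leq t$. The only step involving the classes of both $u$ and $v$ is step $t+1$. So for each $s\leq t$, at least one of $\xi_u^s$ and $\xi_v^s$ is zero, and
\[
a_u^sa_v^s-a_u^{s-1}a_v^{s-1}=a_v^{s-1}\xi_u^s+a_u^{s-1}\xi_v^s .
\]
Summing over $s\leq t$ and $c\in L(e)$ gives
\[
\frac1\ell\sum_{c\in L(e)}a_u^t(c)a_v^t(c)=1+X_{u,e}^t+X_{v,e}^t\geq1-2\beta,
\]
because $e$ has not been dropped. Used colors contribute nothing to this sum. Each color exhausted at $u$ or $v$ contributes at most $B^2/\ell$. Therefore
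\[
m_e\geq1-2\beta-\frac{12\beta B^2}{\alpha^2}\geq1-\frac{50\beta}{\alpha^4}=1-\alpha.\qedhere
\]
\end{proof}

\chargedthm*

\begin{proof}
By Lemmas~\ref{lem:step} and~\ref{lem:regular}, the process runs to the end. Every edge is then either properly colored or dropped.

\paragraph{Counting the charges.}
Fix a vertex $u$, and let $\Phi^t$ be the sum of the squares of its accounts after step $t$. Then $\Phi^0=0$ and
\[
\Phi^t-\Phi^{t-1}=\frac2\ell\sum_iA_i\ip{f_i}{\xi_u^t}+\frac1{\ell^2}\sum_i\ip{f_i}{\xi_u^t}^2 .
\]
By Lemma~\ref{lem:step}(b) and the definition of $g_u^t$, the first term equals $4B^2\ip{g_u^t}{q_u^t-I_u^t}$. This inner product is exactly the sum bounded in Lemma~\ref{lem:round}. So the first term is at most
\[
\frac{36B^2}{k}\deg_t(u)+96B^2k^9 .
\]
By Lemma~\ref{lem:step}(d), the second term is at most
\[
2\ell\Big(\frac{2B^2\deg_t(u)}\ell\Big)^2\leq8B^4\delta\deg_t(u).
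\]
Summing over $t$ and using~\eqref{eq:params} and~\eqref{eq:ell}, we obtain
\[
\Phi^T\leq\frac{36B^2}k\,\ell+96B^2k^9T+8B^4\delta\ell\leq\frac34\gamma\beta^2\ell .
\]
An edge that $u$ drops during the process has an account of absolute value above $\beta$, and this account never changes again. Hence $u$ drops at most $3\gamma\ell/4$ edges during the process. It dropped at most $\gamma\ell/4$ during scheduling, so it receives at most $\gamma\ell$ charges.

\paragraph{Round complexity.}
Scheduling takes $O(\log^*n)$ rounds. Each step calls Lemma~\ref{lem:round} and Theorem~\ref{thm:long} once, and needs $O(1)$ further rounds to exchange states between neighbors. Both $k$ and $T$ are polynomial in $1/(\alpha\gamma)$, and so are all our requirements on $\ell$.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conclusion}

For constant $0<\eps\leq1/2$ and $\Delta\geq\Delta_0(\eps)$, Theorem~\ref{thm:main} determines the complexity of list $(1+\eps)\Delta$-edge coloring as a function of $n$ alone. The known lower bounds decrease as $\Delta$ grows, while our upper bounds do not. How close to $\log_\Delta n$ can a deterministic algorithm get for growing $\Delta$?

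We did not optimize the polynomials in $1/\eps$, and our method says nothing about small degrees. In particular, it would be interesting to reach $O(\log n)$ rounds for the small-degree bipartite instances covered by~\cite{CD26}.

Finally, our vertices exchange large messages and use exhaustive search. We leave open whether similar bounds for lists are possible with limited bandwidth or with polynomial local computation.

\appendix

\section{Proof of the Reserve Lemma}
\label{app:reserve}

Each vertex selects its reserve from a table that is fixed in advance, as in Linial-type algorithms for lists~\cite{MT20}. Bad selections are excluded by deleting a maximal disjoint family of them. Brandt, Latypov, and Schneider~\cite{BLS26} use this device for their universal tables of preference lists.

\reservelem*

\begin{proof}
By Linial's algorithm~\cite{Linial92}, we can color the vertices in $O(\log^*n)$ rounds with $O(\lambda^4)$ labels so that distinct vertices within distance two have different labels. Give each label its own block of $4\lambda^3$ row indices. The total number of rows is $M=O(\lambda^7)$. In addition, each vertex gives the colors in its incident lists distinct \emph{local names} from $[\lambda^2]=\{1,\ldots,\lambda^2\}$.

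\paragraph{The table.}
A \emph{pattern} is a set $\pi$ of at most $\lambda$ pairs $(x,y)\in[\lambda^2]\times[\lambda^2]$, with distinct first coordinates and distinct second coordinates. There are at most $(\lambda^4+1)^\lambda$ patterns.

Consider a table with rows $\phi_1,\ldots,\phi_M\colon[\lambda^2]\to\{1-\rho,-\rho\}$. An ordered pair $(i,j)$ of distinct indices is \emph{bad for $\pi$} if
\[
\Big|\sum_{(x,y)\in\pi}\phi_i(x)\Big|>\zeta\lambda
\qquad\text{or}\qquad
\Big|\sum_{(x,y)\in\pi}\phi_i(x)\phi_j(y)\Big|>\zeta\lambda .
\]
Choose the entries independently, each equal to $1-\rho$ with probability $\rho$. Each of the two sums then has at most $\lambda$ independent terms, with mean zero and values in $[-1,1]$. By Hoeffding's inequality, a fixed pair is bad for $\pi$ with probability at most $4\exp(-\zeta^2\lambda/2)$.

These events are independent for pairwise disjoint pairs of indices. So the probability that some pattern has $\lambda$ pairwise disjoint bad pairs is at most
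\[
\Big((\lambda^4+1)\cdot4M^2\exp(-\zeta^2\lambda/2)\Big)^\lambda ,
\]
which is less than $1$ for $\lambda\geq\poly(1/\zeta)$. All vertices compute the lexicographically first table for which this does not happen.

For each pattern $\pi$, they also agree on a maximal family of pairwise disjoint bad pairs. Let $N_\pi$ be the set of indices in this family. Then $|N_\pi|<2\lambda$, and every bad pair for $\pi$ contains an index from $N_\pi$.

\paragraph{Choosing the rows.}
A \emph{requirement} is a triple $(u,u',S)$ of one of two kinds. Either $uu'$ is an edge and $S=L(uu')$, or $u\neq u'$ have a common neighbor $v$ and $S=L(uv)\cap L(u'v)$. Its pattern consists of the pairs (name of $c$ at $u$, name of $c$ at $u'$) for $c\in S$. A vertex occurs as $u$ or $u'$ in at most $2\lambda^2$ requirements, and it can learn their patterns in $O(1)$ rounds.

The sets $N_\pi$ of these patterns contain fewer than $4\lambda^3$ indices in total. So each vertex $u$ can choose an index $i(u)$ from its block that avoids all of them. Let $R_u$ be the set of colors whose local name $x$ satisfies $\phi_{i(u)}(x)=1-\rho$.

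Consider a requirement $(u,u',S)$ with pattern $\pi$. The indices $i(u)$ and $i(u')$ are distinct and lie outside $N_\pi$, so they do not form a bad pair for $\pi$. Requirements of the first kind give (a), and those of the second kind give (b).
\end{proof}

\section{Degree Splitting and Defective Coloring}
\label{app:standard}

The arguments in this appendix are known. We include them to make the randomized bound and the dependence on the parameters explicit.

\subsection{Degree Splitting}

\begin{theorem}[Sinkless orientation; Ghaffari and Su~\cite{GS17}, see {\cite[Corollary~2.3]{GHKMSU17}}]
\label{thm:sinkless}
In an $n$-vertex multigraph, possibly with loops, an orientation in which every vertex of degree at least three has an outgoing edge can be computed in $O(\log n)$ deterministic rounds, and in $O(\log\log n)$ randomized rounds with high probability.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
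We use the path decomposition method of~\cite{GHKMSU17}. Maintain a partition of the edges into trails, starting with single edges. Let $x(v)$ be the number of trail ends at $v$.

In one iteration, each vertex arranges its trail ends in groups of three, with at most one smaller group. Apply Theorem~\ref{thm:sinkless} to the multigraph whose vertices are the groups and whose edges are the trails. At least $\lfloor x(v)/3\rfloor$ trails are directed away from $v$, and $v$ joins them in pairs at their tails. Each trail takes part in at most one join, so the maximum length at most doubles. The new number of ends at $v$ is at most
\[
x(v)-2\lfloor x(v)/6\rfloor\leq\tfrac23x(v)+2 .
\]

After $\lceil\log_{3/2}(1/\theta)\rceil$ iterations, we have $x(v)\leq\theta\deg(v)+6$. The trails have length $\poly(1/\theta)$, so the iterations take $\poly(1/\theta)\cdot\Lambda$ rounds. Now assign the edges of each trail alternately to two parts. The degree of $v$ in each part differs from $\deg(v)/2$ by at most $(\theta\deg(v)+6)/2$.

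Repeat this recursively on both parts, to depth $\log_2k$. Each level halves the previous error and adds at most $(\theta\deg(v)+6)/2$. The final error is thus at most $\theta\deg(v)+6$.
\end{proof}

\subsection{Defective Coloring}

\begin{proof}[Proof of Lemma~\ref{lem:defective}]
We follow~\cite{Kuhn09,KS18}. The classes are given by labels, and the initial labels are the identifiers. Suppose that the current labels have $s$ bits. Let $q$ be the least prime with $q\geq s^2/\theta$, and regard the label of $u$ as a polynomial $\psi_u$ of degree less than $s$ over $\mathbb F_q$.

Two different polynomials agree at fewer than $s$ points. By averaging, $u$ can choose $x\in\mathbb F_q$ so that the vertices $u'$ with $\psi_{u'}\neq\psi_u$ and $\psi_{u'}(x)=\psi_u(x)$ carry at most a $(\theta/s)$-fraction of its incident weight. Its new label is $(x,\psi_u(x))$. The fraction of its weight that goes to its own class grows by at most $\theta/s$. The new labels have $s'=\lceil2\log_2q\rceil$ bits, where
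\[
2\log_2(1/\theta)\leq s'\leq4\log_2s+2\log_2(1/\theta)+O(1).
\]

Perform this step as long as $s'\leq s/2$. The increments $\theta/s$ then sum to at most $\theta$. When we stop, $s=O(\log(1/\theta))$, so there are $\poly(1/\theta)$ classes. The upper bound on $s'$ shows that $s=O(\log(1/\theta))$ after $O(\log^*n)$ steps, and the lower bound allows only $O(1)$ further steps.
\end{proof}

\end{document}
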